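\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cof}{\mathrm{Cof}}

\title{PAC Learning, VC Dimension, and Cofinite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Calvert's theorem that PAC learnability, or
equivalently finite VC dimension, is $m$-complete $\Sigma^0_3$ within
the indices for effective concept classes.  The upper bound is read off
from the definition of VC dimension by K\"onig's Lemma.  The lower
bound comes from the class of all finite subsets of a co-c.e.\ set.
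\end{abstract}

\maketitle

\section{Introduction}

The difficulty of recognizing a property can be measured by the
position of its index set in the arithmetic hierarchy.  Calvert
\cite[Theorem 4.1]{Calvert} took this measurement for PAC learnability
of effective classes of closed subsets of $2^\omega$, and found the
property to be $m$-complete $\Sigma^0_3$.  The purpose of this note is
to prove his theorem more simply.

Index sets for learning in Gold's model were determined by Beros
\cite{Beros}.  Nearer to our subject is the following result on
concepts that are sets of natural numbers, which we quote only for
comparison (see \cite{Caro,Sterkenburg} for its history).

\begin{thm}[{Schaefer \cite[Theorem 4.1]{Schaefer}}]
For computable concept classes on $\N$, finiteness of the VC dimension
is $\Sigma^0_2$-complete.
\end{thm}

Schaefer reduces from the index set of the finite c.e.\ sets.  The
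construction closest to ours is that of Caro
\cite[Definitions 2.4 and 2.15]{Caro}, who shows that learnability is
undecidable by considering all finite subsets of a suitable decidable
set.  We also recall that Brattka and Chirache \cite{BC} studied the
Weihrauch degree of VC dimension for closed classes of subsets of $\N$,
where negative information costs an extra jump; we have not been able
to compare their arguments with ours.

Our observation is that, in Calvert's setting, the decidable set in
Caro's construction may be replaced by any co-c.e.\ set.  The VC
dimension is then exactly the size of that set, and hardness follows at
once.  This removes from the proof in \cite{Calvert} the limit
approximation, the construction in stages, the supply of fresh
witnesses, and the argument that different groups of witnesses do not
interfere.  For the upper bound, a standard compactness argument takes
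the place of the passage to computable points, which also repairs a gap
(Remark \ref{gap}).  The whole proof consists of Lemma \ref{compact},
Proposition \ref{upper} and Theorem \ref{main}.

\subsection{The Learning Model}

For us a \emph{concept class} is a family $\sC=\{c_k : k\in\N\}$ of
closed subsets of $2^\omega$, called \emph{concepts}.  The parameters
$\epsilon,\delta$ range over the rationals in $(0,\frac12)$.

\begin{dfn}[Valiant \cite{Valiant}; see also \cite{BEHW}]\label{pac}
A \emph{learner} for $\sC$ consists of a sample size
$m=m(\epsilon,\delta)$ and a Borel rule with the following property,
for all $\epsilon,\delta,k$ and all Borel probability measures $\sD$ on
$2^\omega$.  Given $\epsilon$, $\delta$, and $m$ points drawn
independently from $\sD$ and labeled by membership in $c_k$, the rule
returns a number $j$, and the probability that
$\sD(c_j\triangle c_k)>\epsilon$ is at most $\delta$.  A class with a
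learner is \emph{PAC learnable}.
\end{dfn}

Calvert calls the learner an algorithm, but his proof reaches
learnability through Theorem \ref{behw} below, in which the learner need
not be computable.  We read the definition in the same way.  Section
\ref{machines} shows that the result is also true when the learner must
be a Turing machine.

\subsection{Shattering and Dimension}

\begin{dfn}[Vapnik and Chervonenkis \cite{VC}]
The class $\sC$ \emph{shatters} $x_1,\dots,x_d$ if for each
$A\subseteq\{1,\dots,d\}$ some $c\in\sC$ satisfies
$\{i : x_i\in c\}=A$.  (Such points are necessarily distinct.)  The
\emph{VC dimension} of $\sC$ is the supremum of the $d$ for which $\sC$
shatters some $d$ points.
\end{dfn}

\begin{thm}[{\cite[Theorem 2.1]{BEHW}}]\label{behw}
A countable class of Borel sets is PAC learnable exactly when its VC
dimension is finite.
\end{thm}

The measurability hypothesis of \cite{BEHW} holds for every countable
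class of Borel sets.  The trivial classes set aside there are both
learnable and of finite dimension.

\section{Effective Concept Classes}

Let $\varphi_e$ be the $e$th partial computable function and $W_e$ its
domain.  Binary strings are coded by numbers, and $a$ is a
\emph{$\Pi^0_1$ index} for a tree $T\subseteq 2^{<\omega}$ if
$T=2^{<\omega}\setminus W_a$.

\begin{dfn}[\cite{Calvert}]
A total function $\varphi_e$ is a \emph{weakly effective concept class}
if each $\varphi_e(k)$ is a $\Pi^0_1$ index for a tree.  Its $k$th
concept $c_{e,k}$ is the set of paths through that tree.  It is an
\emph{effective concept class} if, in addition, each $c_{e,k}$ is a
computable closed set.
\end{dfn}

Here a closed set $c$ is computable if some algorithm, given a basic
ball of $2^\omega$, always returns $0$ or $1$, returns $1$ if $c$ meets
the ball, and returns $0$ if $c$ misses the concentric ball of twice
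the radius.  The algorithm need not be found uniformly in $k$.  Like
the reduction in \cite{Calvert}, ours needs only the following case.

\begin{ex}\label{finite}
A finite, possibly empty, set of computable points is a computable
closed set.  A basic ball is the set of extensions of a string, so
finitely many bits of the points decide whether the set meets it.
\end{ex}

We extend the notation $c_{e,k}$ to all $e$ by putting
\[
x\notin c_{e,k} \iff \varphi_e(k)\text{ converges and }
\exists \ell\ \bigl(x{\upharpoonright}\ell\in W_{\varphi_e(k)}\bigr).
\]
Thus $x\in c_{e,k}$ is a $\Pi^0_1$ relation of $x$, $e$ and $k$.

\section{An Upper Bound for the Index Set}

To separate the cost of recognizing learnability from the cost of
recognizing a concept class, one works relative to the set of
legitimate indices.

\begin{dfn}[see \cite{Calvert}]
Let $A\subseteq B\subseteq\N$, and let $\Gamma$ be a level of the
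arithmetic hierarchy.
\begin{enumerate}
\item $A$ is \emph{$\Gamma$ within $B$} if it is the intersection of
  $B$ with a set in $\Gamma$.
\item $A$ is \emph{$m$-complete $\Gamma$ within $B$} if, moreover, each
  set in $\Gamma$ has the form $g^{-1}(A)$ for some computable
  $g:\N\to B$.
\end{enumerate}
\end{dfn}

Write $L$ for the set of indices of effective concept classes, and $K$
for the set of $e\in L$ whose class is PAC learnable.  By Theorem
\ref{behw}, $K$ is also the set of $e\in L$ whose class has finite VC
dimension.  The problem treated in \cite{Calvert} is this.

\begin{prob}
Find the level $\Gamma$ for which $K$ is $m$-complete $\Gamma$ within
$L$.
\end{prob}

The definition of VC dimension quantifies over points of $2^\omega$.
The following standard fact (compare \cite{CR}) shows that this costs
nothing.

\begin{lem}\label{compact}
If $P(x_1,\dots,x_d,n)$ is a $\Sigma^0_2$ relation of points
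$x_i\in2^\omega$ and a number $n$, then $\exists x_1,\dots,x_d\,P$ is a
$\Sigma^0_2$ relation of $n$, uniformly in $d$ and an index for $P$.
\end{lem}

\begin{proof}
Interleave the $x_i$ into one point $x$, and write $P$ as
$\exists a\,\forall\ell\ R(x{\upharpoonright}\ell,a,n)$ with $R$
computable.  By K\"onig's Lemma, $\exists x\,P$ is equivalent to
\[
\exists a\ \forall s\ \bigl[\,\exists\sigma\in\{0,1\}^s\
\forall\ell\leq s\ R(\sigma{\upharpoonright}\ell,a,n)\,\bigr],
\]
and the condition in brackets is decidable.
\end{proof}

\begin{prop}\label{upper}
The set of $e$ such that $\{c_{e,k}:k\in\N\}$ has infinite VC dimension
is $\Pi^0_3$.  Hence $L\setminus K$ is $\Pi^0_3$ within $L$, and $K$ is
$\Sigma^0_3$ within $L$.
\end{prop}

\begin{proof}
By definition, the dimension is at least $d$ if and only if
\[
\exists x_1,\dots,x_d\ \bigwedge_{A\subseteq\{1,\dots,d\}}\exists k\
\Bigl[\,\bigwedge_{i\in A}x_i\in c_{e,k}\ \wedge\
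\bigwedge_{i\notin A}x_i\notin c_{e,k}\Bigr].
\]
The bracket is a finite conjunction of $\Pi^0_1$ and $\Sigma^0_1$
conditions, so the formula following $\exists x_1,\dots,x_d$ is
$\Sigma^0_2$.  By Lemma \ref{compact} the whole formula is
$\Sigma^0_2$, uniformly in $d$.  To assert it for every $d$ is
$\Pi^0_3$.
\end{proof}

\begin{rem}\label{gap}
The upper bound in the arXiv version of \cite{Calvert} rests on
Proposition 2.10 there, according to which any pattern of membership in
finitely many computable closed sets that is realized at all is realized
by a computable point.  That assertion fails.  Take an infinite
computable binary tree $T$ with no computable path, let a hat denote
the doubling of every bit, and for $u\in\{01,10\}$ let $c_u$ be the
closure of $\{\hat\sigma u0^\omega:\sigma\in T\}$.  Each $c_u$ is
computable, since a string $\tau$ extends to a member of $c_u$ exactly
when it is an initial segment of $\hat\sigma u0^\omega$ for some
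$\sigma\in T$ with $|\sigma|\leq|\tau|$.  However,
$c_{01}\cap c_{10}=\{\hat x: x\text{ is a path through }T\}$ is
nonempty and has no computable member.
\end{rem}

\section{Completeness of the Index Set}

We use the classical fact that $\Cof=\{n : W_n\text{ is cofinite}\}$ is
$m$-complete $\Sigma^0_3$ \cite[Section IV.3]{Soare}.  The proof in
\cite{Calvert} starts from the same fact, stated as the normal form
$\exists^\infty x\,\forall y\,R$ for $\Pi^0_3$ sets.

\begin{thm}[Calvert]\label{main}
The set $K$ of indices for PAC learnable effective concept classes,
equivalently for those of finite VC dimension, is $m$-complete
$\Sigma^0_3$ within $L$.  The set $L\setminus K$ of indices for those
of infinite VC dimension is $m$-complete $\Pi^0_3$ within $L$.
\end{thm}

\begin{proof}
Proposition \ref{upper} gives the upper bounds.  For hardness, put
$p_i=0^i1^\omega$, and let
\[
\sC_n=\text{the class of all finite subsets of }
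X_n=\{p_i : i\notin W_n\}.
\]
A finite set is shattered by $\sC_n$ if and only if it is contained in
$X_n$.  So $\sC_n$ has VC dimension $|X_n|$, which is finite if and
only if $n\in\Cof$.

To find an index for $\sC_n$, let $F_0,F_1,\dots$ be the canonical list
of the finite subsets of $\N$, and consider the trees
\[
T_{n,k}=\{\sigma : \sigma\text{ is an initial segment of }p_i
\text{ for some }i\in F_k\setminus W_n\}.
\]
Membership in $T_{n,k}$ is a finite disjunction of conditions
$i\notin W_n$, so it is $\Pi^0_1$ uniformly in $n$ and $k$.  By the
$s$-$m$-$n$ theorem there is a computable $g$ such that
$\varphi_{g(n)}(k)$ is always a $\Pi^0_1$ index for $T_{n,k}$.  The set
of paths through $T_{n,k}$ is $\{p_i:i\in F_k\setminus W_n\}$.
Therefore $\varphi_{g(n)}$ lists exactly the concepts of $\sC_n$, and
$g(n)\in L$ by Example \ref{finite}.  Thus $g:\N\to L$ reduces $\Cof$
to $K$, and its complement to $L\setminus K$.
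\end{proof}

Since Proposition \ref{upper} applies to every index, the theorem holds
for weakly effective concept classes too, with the same proof.

\subsection{Computable Learners}\label{machines}

The proof of Calvert's theorem is now complete.  We add a supplement
for readers who take the word ``algorithm'' in his definition
literally.  Call a learner \emph{computable} if $m$ is computable and
the rule is a Turing functional that takes the sample points as oracles
and halts on every sample of size $m(\epsilon,\delta)$ labeled by a
concept of the class.  Finite VC dimension does not in general supply a
computable learner \cite{AABLU}, so a separate argument is needed.  For
concepts on $\N$, an analogous result is due to Sterkenburg
\cite{Sterkenburg}.

\begin{prop}
The set of $e\in L$ whose class has a computable learner is
$m$-complete $\Sigma^0_3$ within $L$.
\end{prop}

\begin{proof}
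The same $g$ gives hardness.  If $X_n$ is infinite, $\sC_n$ has no
learner at all.  If $|X_n|=d<\infty$, identify each positive example
$p_i$ by reading up to its first $1$, and return the $j$ for which
$F_j$ is the set of all $i$ found.  This concept agrees with the
sample.  The probability that one of the $2^d$ concepts agrees with the
sample and has error above $\epsilon$ is at most $2^d(1-\epsilon)^m$,
and we can compute an $m$ making this at most $\delta$.

For the upper bound, write $c_k$ for $c_{e,k}$.  It suffices to show
that it is $\Sigma^0_2$ to say that a given pair of programs $(m,\Phi)$
is \emph{not} a computable learner.  Divergence of some
$m(\epsilon,\delta)$ is $\Sigma^0_2$.  By Lemma \ref{compact}, so is
divergence of $\Phi$ on some correctly labeled sample of the requested
size.  The only other way to fail is that, for some $\epsilon,\delta,k$
and $\sD$, with probability greater than $\delta$ the output $j$
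satisfies $\sD(c_j\triangle c_k)>\epsilon$.  By countable additivity,
this happens if and only if there are a finite set $J$ and a number $t$
such that
\begin{enumerate}
\item $\sD(c_j\triangle c_k)>\epsilon$ for each $j\in J$, and
\item with probability greater than $\delta$, the program $\Phi$
  returns a member of $J$ within $t$ steps, reading only the first $t$
  bits of each sample point.
\end{enumerate}
Partition $2^\omega$ into finitely many cells according to the first
$t$ bits and membership in the $c_j$ for $j\in J\cup\{k\}$.  Then (1)
and (2) are finitely many strict polynomial inequalities in the masses
of the cells.  They remain true when the mass of each nonempty cell is
moved to one of its points and the masses are slightly perturbed.  So
we may assume that $\sD$ gives rational weights to finitely many points
$y_1,\dots,y_r$.  Given these weights, the value of
$m(\epsilon,\delta)$, and $\epsilon,\delta,k,J,t$, we can effectively
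write (1) and (2) as a Boolean combination of conditions $y_i\in c_j$
and conditions on the first $t$ bits of the $y_i$.  The existence of
suitable $y_i$ is therefore $\Sigma^0_2$ by Lemma \ref{compact}, and
all remaining quantifiers are existential and range over numbers.
\end{proof}

\end{document}
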